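\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\mar}{mar}

\title{CaLNiP: Learning Many Margin-Separated Classes from\\ Noisy Pairwise Comparisons in Quasi-Polynomial Time}
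\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of $k$ hidden classes from independent pairs of examples, each carrying one noisy ``similar'' or ``dissimilar'' label. We show that if every two classes are linearly separable with margin $\gamma$, then they can be recovered to error $\epsilon$, under any distribution on the unit ball of $\R^d$, in time $d\,(k/\beta\gamma\epsilon)^{O(\log(1/\gamma))}$. Here $\beta$ is a lower bound on one minus the sum of the two noise rates. The time is quasi-polynomial even when $k$ and $1/\gamma$ both grow polynomially with $d$, a regime in which learning a single class from its clean membership labels requires $2^{d^{\Omega(1)}}$ statistical query complexity. The algorithm uses no class labels and is not told the class priors or the noise rates. It also learns from contrastive positive pairs, and from class labels corrupted by an unknown invertible confusion matrix. Points of small margin add at most twice their mass to the error, so no margin assumption is needed for smoothed data. The main step is a proof that every embedding which is calibrated against polynomials of logarithmic degree has already separated the classes. We also show that, for general classes, pairs can be exponentially harder to learn from than labels in the statistical query model.
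\end{abstract}

\noindent\textbf{Keywords:} Pairwise comparisons, multiclass classification, label noise, contrastive learning, multicalibration, computational complexity

\section{Introduction}
An annotator who cannot name the class of an item can often tell whether two items are of the same kind. Such comparisons are most useful when the classes are many and have not been listed in advance, as in crowd clustering \citep{gomes}. The answers are usually noisy. The basic question is whether an efficient algorithm can recover the classes from them.

For two classes, \citet{bao18} and \citet{shimada} express the classification risk through pairwise data, and \citet{dan} correct this risk for noise. \citet{rolnip} prove that symmetric losses make its minimizer tolerant to noise. Their result leaves three difficulties. (a) It covers only two classes, whose priors must be known and unequal. (b) Unequal noise rates must be estimated first. (c) It concerns the exact minimizer of a nonconvex risk, and gives no efficient way to find it. \citet{bao22} remove the condition on the priors, and remark that their multiclass extension has no theoretical support.

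For many classes, \citet{hsu} and \citet{wu} train neural networks on pairwise objectives, and \citet{nguyen} give conditions under which a global optimum identifies the classes. The standard guarantees for contrastive learning likewise assume that a good representation lies in the chosen function class and that the loss can be minimized \citep{arora,haochen}. Polynomial-time algorithms are known for co-training a linear separator from same-class pairs \citep{balcan,mansour}, but these are for two classes.

There is a reason to expect the multiclass problem to be hard. Each class of a $k$-class linear classifier is an intersection of $k-1$ halfspaces. Algorithms that learn such a set with margin $\gamma$ from \emph{clean} membership labels take time exponential in a power of $k$, of $1/\gamma$, or of the dimension $d$ \citep{ks08,goel,patel}. In the statistical query model this is unavoidable: $\sqrt d$ halfspaces with inverse polynomial margin have complexity $2^{\tilde\Omega(\sqrt d)}$ \citep{ksh07}. Supervised multiclass learning escapes this bound because the label of a point tells us which other class it belongs to. A ``dissimilar'' answer does not.

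We show that noisy pairs nevertheless suffice in quasi-polynomial time. We call the algorithm \emph{CaLNiP} (\textbf{Ca}librated \textbf{L}earning from \textbf{N}o\textbf{i}sy \textbf{P}airs). It builds an embedding layer by layer, and stops when the residual is uncorrelated with all polynomials of low degree in the embedding and the input. We know of no earlier quasi-polynomial time algorithm for this problem when $k$ and $1/\gamma$ are both polynomially large, even without noise.

Two of our tools come from earlier work. The stopping rule is a form of multicalibration \citep{hkrr}, specifically the low-degree form of \citet{gksz}, which can be audited with kernels \citep{ghr}. The squared-error potential is standard in that literature, and \citet{globus} study when multicalibration implies accuracy. The second tool is the rational approximation of \citet{newman}. It was used to combine threshold functions by \citet{brs} and \citet{ks08}, and the balancing of a coarse approximation against a fine one appears in \citet{sherstov}. The new step is Lemma~\ref{lem:key}. It shows that calibration of logarithmic degree forces accuracy, although the predicted ``class probabilities'' are written in an unknown basis and may be negative.

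\subsubsection*{Our Contributions:}
\begin{enumerate}
\item \textbf{A quasi-polynomial time learner} (Theorem~\ref{thm:main}). Suppose that $k$ classes are pairwise linearly separable, and let $\nu_\gamma$ be the mass of the points of margin less than $\gamma$. CaLNiP finds a classifier of error at most $2\nu_\gamma+\epsilon$, up to the names of the classes, in time
\[
d\cdot\Big(\frac{k}{\beta\gamma\epsilon}\Big)^{O(\log(1/\gamma))},
\]
where $\beta$ measures the strength of the supervision. The distribution is arbitrary, and the number of pairs does not depend on $d$. One algorithm covers the following kinds of data.
\begin{itemize}
\item Similar/dissimilar labels with unknown uniform or conditional noise.
\item Same-class pairs alone, as in the latent class model of contrastive learning.
\item Class labels corrupted by an unknown invertible confusion matrix, with no anchor points given and no diagonal dominance.
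\end{itemize}
\item \textbf{Consequences.} We obtain estimates of the noise rates (Corollary~\ref{cor:rates}). We also obtain a quasi-polynomial time learner for smoothed distributions, with no margin assumption (Corollary~\ref{cor:smooth}).
\item \textbf{No general reduction to labels} (Theorem~\ref{thm:lower}). There is a family of $k$-class problems that is easy to learn from labels, but has statistical query complexity $2^{\Omega(k)}$ from noise-free pairs.
\end{enumerate}

\section{Learning Many Classes with Pairwise Data}
Let $\X$ be the unit ball of $\R^d$ and let $k\ge2$. A labeled example $(\x,y)$ is drawn from an unknown distribution on $\X\times[k]$, with class priors $\pi_a=\Pr(y=a)$. The label $y$ is never observed. We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and trace norms, and $\Ball(\bc,\rho)$ for the closed ball in $\R^k$ with center $\bc$ and radius $\rho$. Running time counts arithmetic operations, and a spectral decomposition of order $n$ is charged $\mathrm{poly}(n)$.

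\subsection{Separability and Margin}
We assume that the classes are \emph{pairwise linearly separable}. That is, for all $a\ne b$ there is an unknown vector $\w_{ab}=-\w_{ba}$ of norm at most $1$ such that, almost surely, $\langle\w_{ab},\x\rangle\ge0$ whenever $y=a$. Define
\[
\mar(\x,y)=\min_{b\ne y}\langle\w_{yb},\x\rangle,
\qquad
\nu_\gamma=\Pr\big(\mar(\x,y)<\gamma\big).
\]
A multiclass linear classifier $y=\arg\max_a\langle\w_a,\x\rangle$ with distinct $\w_a$ satisfies the assumption, with $\w_{ab}=(\w_a-\w_b)/\|\w_a-\w_b\|$. Affine separators are handled by adding a constant coordinate and rescaling. We do not assume that a class can be linearly separated from the union of the others.

\subsection{SD Label Noise and Other Pair Sources}\label{sec:sources}
\begin{definition}\label{def:source}
A \emph{pair source of strength $\beta\in(0,1]$} produces independent copies of a triple $(\x,\x',s)\in\X\times\X\times[0,1]$ with two properties. First, $\x$ has the marginal distribution of the examples. Second, there is a symmetric matrix $B\in\R^{k\times k}$, with $B\succeq\beta I$ and diagonal entries at most $1$, such that
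\begin{equation}\label{eq:source}
\E\big[s\,\varphi(\x)\varphi'(\x')\big]
=\sum_{a,b}B_{ab}\;\E\big[\I[y=a]\varphi(\x)\big]\;\E\big[\I[y=b]\varphi'(\x)\big]
\end{equation}
for all bounded measurable $\varphi,\varphi'$. The learner is given $\beta$ but not $B$.
\end{definition}

If $(\x,y)$ and $(\x',y')$ are independent examples and $\E[s\mid\x,y,\x',y']=B_{yy'}$, then \eqref{eq:source} holds. The main cases of the definition are as follows.
\begin{enumerate}
\item \textbf{Uniform and conditional SD label noise.} The similar/dissimilar (SD) label of two independent examples is $\tau=1$ if $y=y'$, and $\tau=-1$ otherwise. We observe $\tilde\tau$, which is $\tau$ flipped with probability $\eta_S$ if $\tau=1$ and with probability $\eta_D$ if $\tau=-1$. For $k=2$ these are the models of \citet{rolnip}. With $s=(1+\tilde\tau)/2$ we get $B=\eta_D\mathbf{1}\mathbf{1}^T+(1-\eta_S-\eta_D)I$. Any positive $\beta\le1-\eta_S-\eta_D$ is valid.
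\item \textbf{Positive pairs.} A class $a$ is drawn with probability $\pi_a$, and $\x,\x'$ are drawn independently from that class \citep{arora}. For $0<\beta\le\min_a\pi_a$, set $s=\beta$ on every pair. Then \eqref{eq:source} holds with $B=\mathrm{diag}(\beta/\pi_a)$.
\item \textbf{An unknown confusion matrix.} Each example receives a noisy label with $\Pr(\tilde y=j\mid\x,y)=H_{yj}$. Pair the examples and set $s=\I[\tilde y=\tilde y']$. Then $B=HH^T$, and any positive $\beta\le\sigma_{\min}(H)^2$ is valid. Loss correction requires $H$, or an estimate of it obtained from anchor points \citep{patrini}. For singular $H$, superpolynomial statistical query lower bounds are known even when $k=3$ and $H$ is given \citep{dmrt}.
\end{enumerate}

Let $\bu_1,\dots,\bu_k$ be the columns of $B^{1/2}$, and call $\z=\bu_y$ the \emph{class code} of an example. Then
\begin{equation}\label{eq:codes}
\langle\bu_a,\bu_b\rangle=B_{ab},\qquad \|\bu_a\|\le1,\qquad \|\bu_a-\bu_b\|\ge\sqrt{2\beta}\quad(a\ne b).
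\end{equation}

\section{Robust Learning Through Calibration}

\subsection{How Is It Different from Learning Two Classes?}\label{sec:idea}
For a feature map $\Phi$, equation \eqref{eq:source} gives
\begin{equation}\label{eq:gram}
\E\big[s\,\Phi(\x)\Phi(\x')^T\big]=MM^T,\qquad\text{where } M=\E\big[\Phi(\x)\z^T\big].
\end{equation}
Thus pair moments reveal the correlations of the features with the class code, but only up to an orthogonal transformation of $\R^k$. For two classes one can search over these transformations. For $k$ classes such a search takes time exponential in $k^2$.

We will fit an embedding $g(\x)$ to the class code without resolving this ambiguity. Suppose for now that $B=I$. Fix two classes $a$ and $b$. Let $Y,Y'$ be their indicators, let $p,q$ be the corresponding coordinates of $g(\x)$, and let $t=\langle\w_{ab},\x\rangle$. By separability,
\[
(Y-p)\,qt-(Y'-q)\,pt=(Yq+Y'p)\,|t|.
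\]
If the residuals $Y-p$ and $Y'-q$ are uncorrelated with quadratic polynomials, the left side has mean zero. If also $p,q\ge0$, then $q$ must vanish on class $a$ away from the boundary, which is what we want. However, we cannot enforce $p,q\ge0$, because we do not know the coordinate axes. Negative values can cancel positive ones. We will show that polynomials of logarithmic degree rule out this cancellation.

\subsection{Robustness Criteria}
Pairs carry no information about the names of the classes. We therefore measure a classifier $h:\X\to[k]$ on noise-free data by
\[
\err(h)=\min_{\pi}\Pr\big(h(\x)\ne\pi(y)\big),
\]
where $\pi$ ranges over the permutations of $[k]$. The goal is a bound on $\err(h)$ that does not depend on the noise.

Fix $\gamma,\epsilon\in(0,1/2]$, and put
\[
m=\lceil4\log_2(1/\gamma)\rceil,\qquad \xi=\frac{\epsilon\beta^3}{4000k^3},\qquad \rho=\frac{\sqrt\beta}{10}.
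\]
Let $W$ be the least positive even integer with $2^{-mW}\le\xi^4$, and put
\begin{equation}\label{eq:params}
\sigma=2^{-mW},\quad \theta=\sigma^{30m},\quad r=65m,\quad \ell=32mW,\quad D=(r+1)(\ell+1),\quad \alpha=\frac{\theta}{2\sqrt D}.
\end{equation}
Since $mW\le4\log_2(1/\xi)+2m$, we have
\begin{equation}\label{eq:size}
r,\ell=O\Big(\log\frac{k}{\beta\gamma\epsilon}\Big),\qquad
\frac1\alpha=\Big(\frac{k}{\beta\gamma\epsilon}\Big)^{O(\log(1/\gamma))}.
\end{equation}

An \emph{embedding} is a measurable map $g:\X\to\Ball(0,1)$. Its feature vector is the concatenation
\[
\Phi_g(\x)=D^{-1/2}\big(g(\x)^{\otimes i}\otimes\x^{\otimes j}\big)_{0\le i\le r,\;0\le j\le\ell},
\]
which has norm at most $1$.

\begin{definition}
An embedding $g$ is \emph{calibrated} with respect to an orthogonal matrix $O$ if
\[
\big\|\E\big[\Phi_g(\x)\,(O\z-g(\x))^T\big]\big\|_F\le2\alpha .
\]
\end{definition}

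\subsection{Calibrated Embeddings Separate the Classes}
For a polynomial $Q$, let $\|Q\|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative, and it bounds $|Q|$ when all variables lie in $[-1,1]$. We begin with a version of the polynomials of \citet{newman}.

\begin{lemma}\label{lem:newman}
For $\kappa\ge2$ let $P_\kappa(v)=\prod_{i=0}^{m-1}\big((v+\kappa^{-i})/2\big)^2$. Then $P_\kappa$ is nonnegative, has degree $2m$, and satisfies $\|P_\kappa\|_1\le1$. For $\kappa^{-m}\le v\le1$,
\[
P_\kappa(v)\ge\kappa^{-2m^2}\qquad\text{and}\qquad
P_\kappa(-v)\le\Big(\frac{\kappa-1}{\kappa+1}\Big)^2P_\kappa(v).
\]
\end{lemma}
\begin{proof}
The first three claims are immediate. For $v$ in the given range, each factor $(v+\kappa^{-i})/2$ is at least $\kappa^{-m}$. Each ratio $|\kappa^{-i}-v|/(\kappa^{-i}+v)$ is at most $1$. For an index $i$ with $\kappa^{-i-1}\le v\le\kappa^{-i}$, this ratio is at most $(\kappa-1)/(\kappa+1)$.
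\end{proof}

The next lemma is the core of the paper. It makes no assumption on the signs of $p$ and $q$.

\begin{lemma}\label{lem:key}
Let $p,q,t\in[-1,1]$ and $Y,Y'\in[0,1]$ be random variables with $Yt\ge0$ and $Y't\le0$ almost surely. Suppose that
\begin{equation}\label{eq:moments}
\big|\E[(Y-p)\,p^iq^jt^l]\big|\le\theta
\qquad\text{and}\qquad
\big|\E[(Y'-q)\,p^iq^jt^l]\big|\le\theta
\end{equation}
for all integers $i,j,l\ge0$ with $i+j\le r$ and $l\le\ell$. Then
\[
\E\big[Yq^2\,\I[t\ge\gamma]\big]\le2\xi .
\]
\end{lemma}
\begin{proof}
Let $Z=pq\,t^W$. We build two test polynomials which show that $Z$ is small.

\emph{Step 1: one-variable polynomials.} Let $P=P_{2^W}$, and define
\[
\phi(v)=\frac{P(v)+P(-v)}2,\qquad \psi(v)=\frac{P(v)-P(-v)}2,\qquad \chi(v)=P_2(v)^W .
\]
Each has $\|\cdot\|_1\le1$. The polynomial $\phi$ is even, $\psi$ is odd, and $\phi,\chi\ge0$. For $\sigma\le|v|\le1$, Lemma~\ref{lem:newman} gives $P(|v|)\ge\sigma^{2m}$ and $P(-|v|)\le\frac{2^W-1}{2^W+1}P(|v|)$. Hence $\psi(v)$ has the sign of $v$, and
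\begin{equation}\label{eq:coarse}
|\psi(v)|\le\phi(v)\le2^W|\psi(v)|,\qquad
v\psi(v)\ge\sigma\cdot2^{-W}\cdot\tfrac12\sigma^{2m}\ge\sigma^{2m+3}.
\end{equation}
For $2^{-m}\le v\le1$, the same lemma with $\kappa=2$ gives
\begin{equation}\label{eq:fine}
\chi(-v)\le9^{-W}\chi(v),\qquad \chi(v)\ge\sigma^{2m}.
\end{equation}
So $\psi/\phi$ approximates the sign function only within a factor $2^W$, while $\chi$ suppresses negative arguments by the larger factor $9^W$.

\emph{Step 2: the test polynomials.} Define
\begin{align*}
Q&=Z^{30m}\,q\psi(q)\,\big[\psi(p)\chi(-t)-9^{-W}\phi(p)\chi(t)\big],\\
Q'&=Z^{30m}\,p\psi(p)\,\big[\psi(q)\chi(t)-9^{-W}\phi(q)\chi(-t)\big],\\
\Delta&=(p-Y)\,Q+(q-Y')\,Q' .
\end{align*}
Both $Q$ and $Q'$ have $\|\cdot\|_1\le2$. Their total degree in $(p,q)$ is at most $64m+1\le r$, and their degree in $t$ is at most $32mW=\ell$. By \eqref{eq:moments},
\begin{equation}\label{eq:upper}
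\E\Delta\le4\theta .
\end{equation}

\emph{Step 3: a pointwise lower bound.} We claim that almost surely
\begin{equation}\label{eq:pointwise}
\Delta\ge\sigma^{13m}Z^{30m}-9\theta .
\end{equation}
If $|Z|<\sigma$, then $Z^{30m}\le\theta$ and $|Q|,|Q'|\le2\theta$. So $|\Delta|\le8\theta$, and \eqref{eq:pointwise} holds.

Now let $|Z|\ge\sigma$. Then $|p|,|q|\ge\sigma$ and $|t|\ge2^{-m}$. If $Y>0$, then $t\ge2^{-m}$, so \eqref{eq:coarse} and \eqref{eq:fine} give
\[
\psi(p)\chi(-t)\le9^{-W}\phi(p)\chi(t).
\]
Since $Z^{30m}q\psi(q)\ge0$, we get $YQ\le0$. In the same way, $Y'Q'\le0$. Therefore $\Delta\ge pQ+qQ'$.

By \eqref{eq:coarse}, $9^{-W}|p|\phi(p)\le(2/9)^Wp\psi(p)\le\frac12p\psi(p)$, and likewise for $q$. It follows that
\begin{align*}
pQ&\ge Z^{30m}\,p\psi(p)\,q\psi(q)\,\big[\chi(-t)-\tfrac12\chi(t)\big],\\
qQ'&\ge Z^{30m}\,p\psi(p)\,q\psi(q)\,\big[\chi(t)-\tfrac12\chi(-t)\big].
\end{align*}
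Adding these and using the lower bounds in \eqref{eq:coarse} and \eqref{eq:fine}, we obtain
\[
\Delta\ge\tfrac12Z^{30m}\,p\psi(p)\,q\psi(q)\,\chi(|t|)
\ge\tfrac12\sigma^{6m+6}Z^{30m}\ge\sigma^{13m}Z^{30m}.
\]
This proves \eqref{eq:pointwise}.

\emph{Step 4: conclusion.} By \eqref{eq:upper} and \eqref{eq:pointwise}, and since $\sigma\le1/4$,
\[
\E Z^{30m}\le13\,\theta\,\sigma^{-13m}=13\,\sigma^{17m}\le\sigma^{15m}.
\]
Jensen's inequality gives $\E|Z|\le\sqrt\sigma$. One more use of \eqref{eq:moments} gives
\[
\E[Yq^2t^W]\le\E[pq^2t^W]+\theta\le\E|Z|+\theta\le2\sqrt\sigma .
\]
The variable $Yq^2t^W$ is nonnegative because $W$ is even. When $t\ge\gamma\ge2^{-m/4}$, we have $t^W\ge\sigma^{1/4}$. Hence $\E[Yq^2\,\I[t\ge\gamma]]\le2\sigma^{1/4}\le2\xi$.
\end{proof}

We now apply the lemma to every pair of classes.

\begin{theorem}\label{thm:structure}
If $g$ is calibrated with respect to $O$, then
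\[
\Pr\big(\mar(\x,y)\ge\gamma\ \text{ and }\ \|g(\x)-O\z\|>\rho\big)\le\epsilon/4 .
\]
\end{theorem}
\begin{proof}
Let $\bv_a$ be the $a$-th column of $\sqrt\beta\,OB^{-1/2}$. Then $\|\bv_a\|\le1$ and $\langle\bv_a,O\bu_b\rangle=\sqrt\beta\,\I[a=b]$. Define
\[
Y_a=\langle\bv_a,O\z\rangle=\sqrt\beta\,\I[y=a],\qquad
p_a=\langle\bv_a,g(\x)\rangle,\qquad
t_{ab}=\langle\w_{ab},\x\rangle .
\]
Fix $a\ne b$. For $i+j\le r$ and $l\le\ell$,
\[
p_a^ip_b^jt_{ab}^l=\big\langle\bv_a^{\otimes i}\otimes\bv_b^{\otimes j}\otimes\w_{ab}^{\otimes l},\;g(\x)^{\otimes(i+j)}\otimes\x^{\otimes l}\big\rangle .
\]
This is the inner product of $\Phi_g(\x)$ with a fixed vector of norm at most $\sqrt D$. Calibration therefore gives, for every $c\in[k]$,
\begin{equation}\label{eq:allmoments}
\big|\E[(Y_c-p_c)\,p_a^ip_b^jt_{ab}^l]\big|\le2\alpha\sqrt D=\theta .
\end{equation}
By separability, $Y_at_{ab}\ge0$ and $Y_bt_{ab}\le0$. So Lemma~\ref{lem:key} applies with $(p,q,t,Y,Y')=(p_a,p_b,t_{ab},Y_a,Y_b)$. Let $\mathcal G$ be the event $\mar(\x,y)\ge\gamma$. Summing over all $a\ne b$, we get
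\begin{equation}\label{eq:offclass}
\E\Big[\I[\mathcal G]\sum_{b\ne y}p_b^2\Big]\le\frac{2k^2\xi}{\sqrt\beta}.
\end{equation}

Next let $\Lambda=\sqrt\beta-\sum_bp_b=\sum_a(Y_a-p_a)$. By \eqref{eq:allmoments},
\begin{equation}\label{eq:sum}
\E\Lambda^2=\sum_a\E\Big[(Y_a-p_a)\Big(\sqrt\beta-\sum_bp_b\Big)\Big]\le2k^2\theta .
\end{equation}
Expanding $g(\x)$ in the basis $O\bu_1,\dots,O\bu_k$ gives $\sqrt\beta\,g(\x)=\sum_bp_bO\bu_b$. Hence
\[
\sqrt\beta\,\big(g(\x)-O\z\big)=\sum_{b\ne y}p_b\,O(\bu_b-\bu_y)-\Lambda\,O\bu_y .
\]
By Cauchy--Schwarz, $\beta\|g(\x)-O\z\|^2\le k\big(4\sum_{b\ne y}p_b^2+\Lambda^2\big)$. With \eqref{eq:offclass}, \eqref{eq:sum} and $\theta\le\xi$, this yields
\[
\E\big[\I[\mathcal G]\,\|g(\x)-O\z\|^2\big]\le10k^3\xi\beta^{-3/2}.
\]
By Markov's inequality, the probability in the theorem is at most $1000k^3\xi\beta^{-5/2}\le\epsilon/4$.
\end{proof}

The proof never approximates a class indicator by a polynomial in $\x$. Each test involves only one separating hyperplane and two coordinates of the learned embedding. This is why the degree stays logarithmic although a class may have $k-1$ facets.

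\section{Robust Learning with Unknown Noise Rates}
It remains to find a calibrated embedding from pairs, and to turn it into a classifier. Algorithm~\ref{alg:main} does both. In each round it estimates the matrix $M$ of \eqref{eq:gram}. The estimate comes in an arbitrary orientation, so the algorithm first aligns it with the current embedding and then corrects the embedding.

Let $J$ be the matrix that selects the block $(i,j)=(1,0)$ of a feature vector and multiplies it by $\sqrt D$. Thus $J\Phi_g(\x)=g(\x)$ and $\|J\|_F=\sqrt{kD}$. Let $\Pi$ be the Euclidean projection onto $\Ball(0,1)$. For a failure probability $\delta\in(0,1/2]$ and a large absolute constant $c_0$, put
\[
T=\Big\lfloor\frac2{\alpha^2}\Big\rfloor+1,\quad
\zeta=\frac{\alpha^2}{16\sqrt{kD}},\quad
N=\Big\lceil\frac{81k}{\zeta^4}\ln\frac{4T}\delta\Big\rceil,\quad
N'=\Big\lceil\frac{c_0k^2}{\epsilon^2}\Big(k+\ln\frac1\delta\Big)\Big\rceil .
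\]

\begin{algorithm}[ht]
\caption{CaLNiP}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} a pair source, and the numbers $k,\beta,\gamma,\epsilon,\delta$.
\STATE Set $g=0$.
\FOR{at most $T$ rounds}
\STATE Draw $N$ fresh triples $(\x_i,\x_i',s_i)$ and write $\Phi=\Phi_g$.
\STATE Let $\hat C$ be the symmetric part of $\frac1N\sum_is_i\Phi(\x_i)\Phi(\x_i')^T$, and let $\hat F=\frac1N\sum_i\Phi(\x_i)g(\x_i)^T$.
\STATE \emph{Factor.} Find $\hat M$ with $k$ columns that minimizes $\|\hat M\hat M^T-\hat C\|_F$.
\STATE \emph{Align.} Replace $\hat M$ by $\hat MR$, where the orthogonal matrix $R$ maximizes $\tr(J\hat MR)$.
\STATE \emph{Test.} Let $\hat G=\hat M-\hat F$. If $\|\hat G\|_F\le\alpha$, leave the loop.
\STATE \emph{Update.} Replace $g$ by the map $\x\mapsto\Pi\big(g(\x)+\hat G^T\Phi(\x)\big)$.
\ENDFOR
\STATE Let $\hat\mu$ be the empirical distribution of $g(\x)$ over $N'$ fresh triples.
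\FOR{$j=1,\dots,k$}
\STATE Among the atoms of $\hat\mu$ at distance more than $6\rho$ from each of $\bc_1,\dots,\bc_{j-1}$, choose $\bc_j$ to maximize $\hat\mu(\Ball(\bc_j,2\rho))$. If there is no such atom, leave the loop.
\ENDFOR
\STATE \textbf{Output:} the classifier $h(\x)=\arg\min_j\|g(\x)-\bc_j\|$.
\end{algorithmic}
\end{algorithm}

The factoring step keeps the largest positive eigenvalues of $\hat C$, up to $k$ of them. The alignment step is solved by a singular value decomposition of the $k\times k$ matrix $J\hat M$. The next lemma is standard. It shows that factoring is stable without any eigenvalue gap.

\begin{lemma}\label{lem:factor}
For matrices $M,\hat M$ of the same size with $k$ columns, there is an orthogonal $O$ with
\[
\|\hat M-MO^T\|_F^2\le\sqrt{2k}\,\|\hat M\hat M^T-MM^T\|_F .
\]
\end{lemma}
\begin{proof}
Let $A=MM^T$ and $\hat A=\hat M\hat M^T$. The minimum of the left side over $O$ is $\tr A+\tr\hat A-2\|M^T\hat M\|_*$. The matrices $M^T\hat M$ and $A^{1/2}\hat A^{1/2}$ have the same nonzero singular values, namely the square roots of the nonzero eigenvalues of $A\hat A$. So $\|M^T\hat M\|_*\ge\tr(A^{1/2}\hat A^{1/2})$, and the minimum is at most $\|A^{1/2}-\hat A^{1/2}\|_F^2$. The inequality of \citet{powers} states that $\|A^{1/2}-\hat A^{1/2}\|_F^2\le\|A-\hat A\|_*$ for positive semidefinite $A,\hat A$. Finally, $A-\hat A$ has rank at most $2k$, so $\|A-\hat A\|_*\le\sqrt{2k}\,\|A-\hat A\|_F$.
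\end{proof}

\begin{theorem}\label{thm:calibrate}
With probability at least $1-\delta/2$, the first loop of Algorithm~\ref{alg:main} ends with an embedding that is calibrated with respect to some orthogonal matrix.
\end{theorem}
\begin{proof}
Fix a round and condition on the past, so that $g$ and $\Phi=\Phi_g$ are fixed. Let $M=\E[\Phi(\x)\z^T]$ and $F=\E[\Phi(\x)g(\x)^T]$.

\emph{Estimation.} The matrices $\hat C$ and $\hat F$ are averages of $N$ independent matrices of Frobenius norm at most $1$. Their means are $MM^T$, by \eqref{eq:gram}, and $F$. Such an average is at expected distance at most $N^{-1/2}$ from its mean. By McDiarmid's inequality, the distance exceeds $\big(1+\sqrt{2\ln(4T/\delta)}\big)/\sqrt N$ with probability at most $\delta/(4T)$. So, with probability at least $1-\delta/2$, every round satisfies
\[
\|\hat C-MM^T\|_F\le\frac{\zeta^2}{3\sqrt k},\qquad \|\hat F-F\|_F\le\zeta .
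\]
Assume this from now on. Since $M$ is a candidate in the factoring step, $\|\hat M\hat M^T-MM^T\|_F\le2\zeta^2/(3\sqrt k)$. Alignment does not change $\hat M\hat M^T$. By Lemma~\ref{lem:factor}, the aligned matrix satisfies $\|\hat M-MO^T\|_F\le\zeta$ for some orthogonal $O$. Define
\[
G=MO^T-F=\E\big[\Phi(\x)(O\z-g(\x))^T\big].
\]
Then $\|\hat G-G\|_F\le2\zeta\le\alpha/8$. If the test succeeds, then $\|G\|_F\le2\alpha$, and $g$ is calibrated with respect to $O$.

\emph{Alignment.} We measure progress by the potential
\[
\Psi(g)=\min_{O'\text{ orthogonal}}\E\|O'\z-g(\x)\|^2 .
\]
For any orthogonal $O'$, put $R=OO'^T$. After alignment, $\tr(J\hat MR)\le\tr(J\hat M)$. Hence
\begin{align*}
\E\langle g(\x),O'\z\rangle=\tr(JMO^TR)
&\le\tr(J\hat MR)+\sqrt{kD}\,\zeta\\
&\le\tr(J\hat M)+\sqrt{kD}\,\zeta
\le\E\langle g(\x),O\z\rangle+2\sqrt{kD}\,\zeta .
\end{align*}
It follows that $\E\|O\z-g(\x)\|^2\le\Psi(g)+4\sqrt{kD}\,\zeta=\Psi(g)+\alpha^2/4$.

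\emph{Progress.} Suppose that the test fails, so that $\|G\|_F\ge7\alpha/8$. Let $g^+$ be the updated embedding. Since $O\z$ lies in the unit ball, the projection $\Pi$ does not increase distances to it. Using $\|\Phi(\x)\|\le1$, we get
\begin{align*}
\Psi(g^+)&\le\E\big\|O\z-g(\x)-\hat G^T\Phi(\x)\big\|^2\\
&\le\E\|O\z-g(\x)\|^2-2\tr(G^T\hat G)+\|\hat G\|_F^2\\
&=\E\|O\z-g(\x)\|^2-\|G\|_F^2+\|\hat G-G\|_F^2\\
&\le\Psi(g)+\frac{\alpha^2}4-\frac{49\alpha^2}{64}+\frac{\alpha^2}{64}
=\Psi(g)-\frac{\alpha^2}2 .
\end{align*}
The potential starts at $\Psi(0)\le1$ and is never negative. So the test cannot fail in all $T$ rounds.
\end{proof}

The matrix $O$ may change from round to round, and the algorithm never computes it. The noise rates enter only through the unknown class codes.

\subsection{Recovering the Classifier}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Let the $k$ classes be pairwise linearly separable, and let $\gamma,\epsilon,\delta\in(0,1/2]$. Given any pair source of strength $\beta$, Algorithm~\ref{alg:main} outputs, with probability at least $1-\delta$, a classifier $h$ with
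\[
\err(h)\le2\nu_\gamma+\epsilon .
\]
It uses at most $S$ pairs and $dS$ operations, and $h$ can be evaluated in $dS$ operations, where
\[
S=\Big(\frac{k}{\beta\gamma\epsilon}\Big)^{O(\log(1/\gamma))}\cdot\mathrm{poly}\big(\log(1/\delta)\big).
\]
\end{theorem}
\begin{proof}
\emph{Accuracy.} Let $K_a=\Ball(O\bu_a,\rho)$ and $e=\Pr(g(\x)\notin K_y)$. By Theorems~\ref{thm:calibrate} and~\ref{thm:structure}, with probability at least $1-\delta/2$ there is an orthogonal $O$ for which $e\le\nu_\gamma+\epsilon/4$. By \eqref{eq:codes}, the points $O\bu_a$ are more than $14\rho$ apart.

Let $\mu$ be the distribution of $g(\x)$. Balls in $\R^k$ have VC dimension $k+1$. So, with probability at least $1-\delta/2$, the measures $\mu$ and $\hat\mu$ differ by at most $\epsilon/(4k)$ on every ball. Assume both events.

Number the classes so that $\hat\mu(K_1)\ge\dots\ge\hat\mu(K_k)$, and let $k'$ be the number of positive terms. For each $a\le k'$, fix an atom $\mathbf b_a\in K_a$ of $\hat\mu$. Then $K_a\subseteq\Ball(\mathbf b_a,2\rho)$. These atoms are more than $12\rho$ apart, so each chosen center is within $6\rho$ of at most one of them. Thus, at step $j\le k'$, one of $\mathbf b_1,\dots,\mathbf b_j$ is still available, and $\hat\mu(\Ball(\bc_j,2\rho))\ge\hat\mu(K_j)$. The chosen balls $\Ball(\bc_j,2\rho)$ are disjoint. Their union $U$ therefore satisfies
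\[
\mu(U)\ge\sum_a\hat\mu(K_a)-\frac\epsilon4\ge\sum_a\mu(K_a)-\frac\epsilon2\ge1-e-\frac\epsilon2 .
\]

Match class $a$ with center $j$ if $\|O\bu_a-\bc_j\|\le3\rho$. The centers are more than $6\rho$ apart, and so are the points $O\bu_a$. So this is a partial matching, and it extends to a permutation $\pi$ of $[k]$. Suppose that $g(\x)\in K_y\cap\Ball(\bc_j,2\rho)$. Then $\pi(y)=j$, and $\bc_j$ is the center nearest to $g(\x)$. Hence
\[
\err(h)\le\Pr(g(\x)\notin K_y)+1-\mu(U)\le2e+\frac\epsilon2\le2\nu_\gamma+\epsilon .
\]

\emph{Cost.} The algorithm draws $TN+N'$ triples. It never forms the feature vectors, because their inner products are
\[
\langle\Phi_g(\x),\Phi_g(\x')\rangle
=\frac1D\sum_{i=0}^r\langle g(\x),g(\x')\rangle^i\,\sum_{j=0}^\ell\langle\x,\x'\rangle^j .
\]
In one round, the columns of $\hat C$, $\hat M$, $\hat F$ and $\hat G$ lie in the span of the feature vectors of the $2N$ sampled points. An orthonormal basis of this span is obtained from their Gram matrix, and $J$ is known on each of these vectors. So all four steps reduce to linear algebra of order $2N$.

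The function $\hat G^T\Phi(\x)$ is stored as a combination, with coefficients in $\R^k$, of the inner products of $\Phi(\x)$ with these $2N$ vectors. We also store the sampled points and their embeddings at that round. Then $g^+(\x)$ is computed from $\x$ and $g(\x)$ in $O(N(d+k+r+\ell))$ operations, and there are at most $T$ such layers. The total cost is $d\cdot\mathrm{poly}(T,N,N',k,D)$. The bound on $S$ follows from \eqref{eq:size}.
\end{proof}

Thus the noise affects the cost of learning, through $\beta$, but it does not affect the accuracy that can be reached. If all points have margin $\gamma$, the error is at most $\epsilon$ for all noise rates with $\eta_S+\eta_D\le1-\beta$. The class priors may be equal or arbitrarily unbalanced.

\subsection{Noise Rate Estimation}
The algorithm does not need the noise rates, but they can be read off from its output. Let $\pi_S=\Pr(y=y')\ge1/k$ and $\pi_D=1-\pi_S$.

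\begin{corollary}\label{cor:rates}
Under conditional SD label noise, suppose that $\err(h)\le e<\pi_D/2$. Then
\[
\big|\Pr\big(\tilde\tau=-1\mid h(\x)=h(\x')\big)-\eta_S\big|\le\frac{2e}{\pi_S},\qquad
\big|\Pr\big(\tilde\tau=1\mid h(\x)\ne h(\x')\big)-\eta_D\big|\le\frac{2e}{\pi_D}.
\]
\end{corollary}
\begin{proof}
The events $A=\{y=y'\}$ and $A'=\{h(\x)=h(\x')\}$ satisfy $\Pr(A\triangle A')\le2e$. The total variation distance between the distributions conditioned on $A$ and on $A'$ is
\[
1-\frac{\Pr(A\cap A')}{\max\{\Pr(A),\Pr(A')\}}\le\frac{\Pr(A\triangle A')}{\Pr(A)} .
\]
Since $\Pr(\tilde\tau=-1\mid A)=\eta_S$, the first bound follows. The second follows by taking the complements of $A$ and $A'$.
\end{proof}

Both conditional probabilities are estimated by counting on fresh pairs.

\section{Analysis of Other Classes and Distributions}
We now examine how far the assumptions of Theorem~\ref{thm:main} can be relaxed.

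\subsection{Kernel Classifiers}
Algorithm~\ref{alg:main} uses the examples only through their inner products, and no part of the analysis depends on $d$. The theorem therefore holds for classes that are pairwise separable in the feature space of a kernel bounded by $1$. The factor $d$ is replaced by the cost of one kernel evaluation.

\subsection{Smoothed Distributions Without a Margin}
A small random perturbation of the data makes $\nu_\gamma$ small at an inverse polynomial value of $\gamma$.

\begin{corollary}\label{cor:smooth}
Let $\x=\x_0+\varsigma\,\mathbf n$, where $\x_0$ has any distribution on the unit ball, $\mathbf n$ is an independent standard Gaussian vector, and $\varsigma\in(0,1]$. Let $y=\arg\max_a\langle\w_a,\x\rangle$ for distinct vectors $\w_1,\dots,\w_k$. From any pair source of strength $\beta$ for this distribution, a classifier with $\err(h)\le\epsilon$ can be found with probability $1-\delta$ in time
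\[
\Big(\frac{dk}{\beta\epsilon\varsigma}\Big)^{O(\log(dk/\epsilon\varsigma))}\cdot\mathrm{poly}\big(\log(1/\delta)\big).
\]
\end{corollary}
\begin{proof}
Replace each $\x$ by $\x/\|\x\|$, which preserves the labels and \eqref{eq:source}. Let $L=8(1+\sqrt d)/\epsilon$ and $\gamma=\epsilon\varsigma/(4k^2L)$. If the normalized point has margin less than $\gamma$, then either $\|\x\|>L$, or $|\langle\w_{ab},\x\rangle|\le\gamma L$ for some $a<b$. The first event has probability at most $\epsilon/8$ by Markov's inequality. Each $\langle\w_{ab},\x\rangle$ has density at most $1/(\sqrt{2\pi}\,\varsigma)$, so the second has probability at most $k^2\gamma L/(2\varsigma)=\epsilon/8$. Thus $\nu_\gamma\le\epsilon/4$. Apply Theorem~\ref{thm:main} with accuracy $\epsilon/2$.
\end{proof}

\subsection{General Classes}
A statistical query of tolerance $\lambda$ returns the expectation of a function of one observation, with values in $[-1,1]$, up to an adversarial error of at most $\lambda$. Every learner that uses only such queries can be made tolerant to random binary label noise \citep{kearns}. One might hope for a similar general conversion from class labels to pairs. The next theorem shows that any such conversion is exponential in $k$. Its proof uses the orthogonality argument of \citet{bfjkmr}.

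\begin{theorem}\label{thm:lower}
Let $k=4n$. There is a family of $k$-class classifiers on the uniformly distributed domain $[n]\times\mathbb F_7^{n+1}$ with the following properties.
\begin{enumerate}
\item From labeled examples, with the labels renamed arbitrarily, the target is identified in polynomial time by $k^2$ statistical queries of tolerance $1/(5k)$.
\item Suppose that an algorithm makes $q$ statistical queries of tolerance $\lambda$ to noise-free SD pairs, and for every target achieves $\err(h)\le1/5$ with probability at least $2/3$. Then $4q/\lambda^2+1\ge\frac23\,2^{k/4}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix a partition $\mathcal P_0$ of $\mathbb F_7$ into parts of sizes $3,3,1$, and a partition $\mathcal P_1$ into parts of sizes $4,1,1,1$. In both cases the squared sizes sum to $19$. For $\omega\in\{0,1\}^n$ let $L_\omega(v)=v_0+\sum_j\omega_jv_j$. Define $f_\omega(i,v)=(i,c)$, where $c\in[4]$ is the index of the part of $\mathcal P_{\omega_i}$ that contains $L_\omega(v)$.

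The largest class with first coordinate $i$ has mass $3/(7n)$ if $\omega_i=0$, and $4/(7n)$ if $\omega_i=1$. Querying the joint probability of each value of $i$ and each label therefore reveals $\omega$. This proves the first claim.

For the second, define functions of a pair $\x=(i,v)$, $\x'=(i',v')$ by
\[
S_\omega=\I[f_\omega(\x)=f_\omega(\x')],\qquad S_*=\tfrac{19}{49}\,\I[i=i'] .
\]
Given $(i,i')$, the function $S_\omega-S_*$ has mean zero. For $\omega\ne\omega'$, the values $L_\omega(v)$ and $L_{\omega'}(v)$ are independent and uniform. So the functions $S_\omega-S_*$ are pairwise orthogonal in $L^2$, and each has norm at most $1$.

Consider the reference distribution in which $s\in\{0,1\}$ has conditional mean $S_*$. For a query $\varphi(\x,\x',s)$, the expectations under $\omega$ and under the reference differ by
\[
\big\langle\varphi(\cdot,\cdot,1)-\varphi(\cdot,\cdot,0),\;S_\omega-S_*\big\rangle .
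\]
By Bessel's inequality, this exceeds $\lambda$ in absolute value for at most $4/\lambda^2$ choices of $\omega$. Let the oracle return the reference value whenever that is allowed. For fixed random bits, the algorithm then outputs the same $h$ for all but $4q/\lambda^2$ choices of $\omega$.

For $\omega\ne\omega'$, the labels $f_\omega(\x)$ and $f_{\omega'}(\x)$ are independent given $i$, and no value has conditional probability above $4/7$. Under any renaming they therefore disagree with probability at least $3/7>2/5$. So a fixed $h$ has error at most $1/5$ for at most one $\omega$. For uniform $\omega$, the success probability is at most $(4q/\lambda^2+1)2^{-n}$.
\end{proof}

Thus some structure beyond learnability from labels is necessary. In Theorem~\ref{thm:main}, it is the existence of a simple separator for each pair of classes.

\section{Conclusion}
We showed that polynomially many linearly separable classes with inverse polynomial margin can be recovered from noisy pairwise comparisons in quasi-polynomial time. The result holds for every distribution, and it needs neither the class priors nor the noise rates. It applies equally to positive pairs and to an unknown invertible confusion matrix. The results are theoretical, and we have not optimized the constants in the exponent. Two questions remain open: whether the running time can be made polynomial in $k$ and $1/\gamma$ together, and whether the dependence on the margin can be removed for worst-case distributions at quasi-polynomial cost.

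\begin{thebibliography}{99}
\small

\bibitem[Arora et al.(2019)]{arora}
S.~Arora, H.~Khandeparkar, M.~Khodak, O.~Plevrakis, and N.~Saunshi. A theoretical analysis of contrastive unsupervised representation learning. In \emph{ICML}, 2019.

\bibitem[Balcan and Blum(2010)]{balcan}
M.-F.~Balcan and A.~Blum. A discriminative model for semi-supervised learning. \emph{Journal of the ACM}, 57(3), 2010.

\bibitem[Bao et al.(2018)]{bao18}
H.~Bao, G.~Niu, and M.~Sugiyama. Classification from pairwise similarity and unlabeled data. In \emph{ICML}, 2018.

\bibitem[Bao et al.(2022)]{bao22}
H.~Bao, T.~Shimada, L.~Xu, I.~Sato, and M.~Sugiyama. Pairwise supervision can provably elicit a decision boundary. In \emph{AISTATS}, 2022.

\bibitem[Beigel et al.(1995)]{brs}
R.~Beigel, N.~Reingold, and D.~Spielman. PP is closed under intersection. \emph{Journal of Computer and System Sciences}, 50(2), 1995.

\bibitem[Blum et al.(1994)]{bfjkmr}
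A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour, and S.~Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In \emph{STOC}, 1994.

\bibitem[Blum and Mansour(2017)]{mansour}
A.~Blum and Y.~Mansour. Efficient co-training of linear separators under weak dependence. In \emph{COLT}, 2017.

\bibitem[Dan et al.(2021)]{dan}
S.~Dan, H.~Bao, and M.~Sugiyama. Learning from noisy similar and dissimilar data. In \emph{ECML PKDD}, 2021.

\bibitem[Diakonikolas et al.(2025)]{dmrt}
I.~Diakonikolas, M.~Ma, L.~Ren, and C.~Tzamos. Statistical query hardness of multiclass linear classification with random classification noise. arXiv:2502.11413, 2025.

\bibitem[Globus-Harris et al.(2023)]{globus}
I.~Globus-Harris, D.~Harrison, M.~Kearns, A.~Roth, and J.~Sorrell. Multicalibration as boosting for regression. In \emph{ICML}, 2023.

\bibitem[Goel and Klivans(2019)]{goel}
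S.~Goel and A.~Klivans. Learning neural networks with two nonlinear layers in polynomial time. In \emph{COLT}, 2019.

\bibitem[Gomes et al.(2011)]{gomes}
R.~Gomes, P.~Welinder, A.~Krause, and P.~Perona. Crowdclustering. In \emph{NIPS}, 2011.

\bibitem[Gopalan et al.(2022)]{gksz}
P.~Gopalan, M.~P.~Kim, M.~Singhal, and S.~Zhao. Low-degree multicalibration. In \emph{COLT}, 2022.

\bibitem[Gopalan et al.(2024)]{ghr}
P.~Gopalan, L.~Hu, and G.~N.~Rothblum. On computationally efficient multi-class calibration. In \emph{COLT}, 2024.

\bibitem[HaoChen et al.(2021)]{haochen}
J.~Z.~HaoChen, C.~Wei, A.~Gaidon, and T.~Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. In \emph{NeurIPS}, 2021.

\bibitem[H\'ebert-Johnson et al.(2018)]{hkrr}
\'U.~H\'ebert-Johnson, M.~P.~Kim, O.~Reingold, and G.~N.~Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In \emph{ICML}, 2018.

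\bibitem[Hsu et al.(2019)]{hsu}
Y.-C.~Hsu, Z.~Lv, J.~Schlosser, P.~Odom, and Z.~Kira. Multi-class classification without multi-class labels. In \emph{ICLR}, 2019.

\bibitem[Kearns(1998)]{kearns}
M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM}, 45(6), 1998.

\bibitem[Klivans and Servedio(2008)]{ks08}
A.~Klivans and R.~Servedio. Learning intersections of halfspaces with a margin. \emph{Journal of Computer and System Sciences}, 74(1), 2008.

\bibitem[Klivans and Sherstov(2007)]{ksh07}
A.~Klivans and A.~Sherstov. Unconditional lower bounds for learning intersections of halfspaces. \emph{Machine Learning}, 69, 2007.

\bibitem[Maheshwara and Manwani(2022)]{rolnip}
S.~S.~Maheshwara and N.~Manwani. RoLNiP: Robust learning using noisy pairwise comparisons. In \emph{ACML}, 2022. arXiv:2303.02341.

\bibitem[Newman(1964)]{newman}
D.~J.~Newman. Rational approximation to $|x|$. \emph{Michigan Mathematical Journal}, 11, 1964.

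\bibitem[Nguyen et al.(2023)]{nguyen}
T.~Nguyen, S.~Ibrahim, and X.~Fu. Deep clustering with incomplete noisy pairwise annotations: A geometric regularization approach. In \emph{ICML}, 2023.

\bibitem[Patel and Vempala(2026)]{patel}
S.~Patel and S.~Vempala. Tight bounds for learning polyhedra with a margin. arXiv:2604.14614, 2026.

\bibitem[Patrini et al.(2017)]{patrini}
G.~Patrini, A.~Rozza, A.~K.~Menon, R.~Nock, and L.~Qu. Making deep neural networks robust to label noise: A loss correction approach. In \emph{CVPR}, 2017.

\bibitem[Powers and St{\o}rmer(1970)]{powers}
R.~T.~Powers and E.~St{\o}rmer. Free states of the canonical anticommutation relations. \emph{Communications in Mathematical Physics}, 16, 1970.

\bibitem[Sherstov(2013)]{sherstov}
A.~Sherstov. The intersection of two halfspaces has high threshold degree. \emph{SIAM Journal on Computing}, 42(6), 2013.

\bibitem[Shimada et al.(2021)]{shimada}
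T.~Shimada, H.~Bao, I.~Sato, and M.~Sugiyama. Classification from pairwise similarities/dissimilarities and unlabeled data via empirical risk minimization. \emph{Neural Computation}, 33(5), 2021.

\bibitem[Wu et al.(2020)]{wu}
S.~Wu, X.~Xia, T.~Liu, B.~Han, M.~Gong, N.~Wang, H.~Liu, and G.~Niu. Multi-class classification from noisy-similarity-labeled data. arXiv:2002.06508, 2020.

\end{thebibliography}

\end{document}
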